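# Bandit Learning of Personalized Reserve Prices at the Offline Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online learning of personalized reserve prices in eager second-price auctions with $n$ bidders and adversarial bids. The online algorithms of Roughgarden and Wang (2016) and Niazadeh et al. (2021) guarantee $1/2$ of the best fixed revenue. Derakhshan et al. (2019) obtain $0.684$ offline and ask for an online counterpart. We give a polynomial-time algorithm with $O(n^3\log^3T)$ $0.685$-regret that observes only whether the item was sold. We then convert every offline $\alpha$-approximation into a learner with the same feedback whose $(\alpha-\varepsilon)$-regret is polynomial in $n$ and $\log T$, for any fixed $\varepsilon$ and any fixed number of units. The offline, full-information and bandit problems therefore have the same polynomial-time approximation threshold. Finally, we prove that the loss of $\varepsilon$ is necessary: under bandit feedback, the $(1-\varepsilon)$-regret can be $n^{\Omega(\log(1/\varepsilon))}$ even with unlimited computation.

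## 1 Introduction

A seller who runs many second-price auctions among the same bidders can raise revenue by giving each bidder a separate reserve price. In the *eager* version, bidders below their reserves are removed before the winner is chosen. One bidder's reserve then affects what the others pay, and finding the best reserves for a given list of auctions is APX-hard (Roughgarden and Wang, 2016). Efficient learners are therefore compared with a fraction $\alpha$ of the best fixed revenue.

Roughgarden and Wang (2016) give a greedy $1/2$-approximation and make it online when all bids are revealed. Niazadeh et al. (2021) reach the same ratio when only the revenue is revealed. Both use the fact that the greedy algorithm treats each bidder separately. The better offline algorithms do not have this form. Derakhshan et al. (2019) round a linear program to obtain a ratio of about $0.6844$, and Derakhshan et al. (2021) obtain $0.63$ for multiple units. Derakhshan et al. (2019, Section 1.1) ask how to turn their algorithm into an online one with sublinear approximate regret.

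The general offline-to-online reductions do not answer this question. Dudík et al. (2017) need an essentially exact offline solver. Kakade et al. (2009) accept an approximate solver but need linear rewards, and the direct linear representation of revenue has exponential dimension. For arbitrary rewards no efficient reduction exists (Hazan and Koren, 2016).

In this paper we show that learning costs an arbitrarily small amount in the ratio, even with one bit of feedback. When reserves are drawn independently, the probability of no sale is a product over the bidders. Exact finite differences of this multi-linear expression give unbiased estimates of quantities that no single auction reveals. We first use them to estimate a linearization of revenue on a product of simplexes. We then use them to estimate the highest few bids, which yields a linear problem of polynomial dimension.

**More related works.** Wan et al. (2023) use exact finite differences of multi-linear functions, taken at feasible actions in separate exploration rounds, to estimate an auxiliary gradient on a product of simplexes. Our estimator applies this technique to the sale indicator. Their auxiliary function, due to Zhang et al. (2022), needs monotone DR-submodularity, which revenue lacks.

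The recent preprint [FL] also treats bandit reserve prices by a linearization, with a ratio that depends on the number of bidders. It shows that below that ratio the regret on a fixed price grid does not grow with $T$. Trading a little of the ratio for a small additive loss is thus not new here, and in pricing it goes back to Blum et al. (2004). Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2015) study the learning of a single price.

### 1.1 Auction and Learning Model

There are $n\ge2$ unit-demand bidders and $k\le n$ identical units. Given reserves $r\in[0,\infty)^n$ and bids $b\in[0,1]^n$, bidder $i$ is *cleared* if $b_i\ge r_i$. The $k$ highest cleared bidders win, or all of them if there are fewer, with ties broken by index. A winner $i$ pays the larger of $r_i$ and the $(k+1)$-st highest cleared bid, which is $0$ if it does not exist. The total payment is $\mathrm{Rev}(r,b)$. The case $k=1$ is the eager second-price auction.

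An oblivious adversary fixes $b_1,\dots,b_T$, where $T\ge3$ is known. In round $t$ the learner posts $r_t$. With $\mathrm{OPT}=\max_r\sum_t\mathrm{Rev}(r,b_t)$, its $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T\mathrm{Rev}(r_t,b_t).$$

Under *full information* the learner sees $b_t$. Under *bandit feedback* it sees the revenue. Under *one-bit feedback* it sees whether any unit was sold. Our algorithms read this bit only when all reserves are positive, so they also work under bandit feedback.

An *offline $\alpha$-approximation* takes a list of bid vectors and returns reserves whose expected total revenue on the list is at least $\alpha$ times the maximum.

### 1.2 Our Results

**Table 1.** Our bounds and earlier ones. Here $K=O((k+\log(1/\varepsilon))/\varepsilon)$.

| Problem | Our ratio and regret | Earlier ratio and regret |
|---|---|---|
| Single item | Theorem 3.4: $0.685$, $O(n^3\log^3T)$, one bit | Niazadeh et al. (2021): $1/2$, $\widetilde O(n^{3/5}T^{4/5})$, bandit† |
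| Fixed $k$ | Corollary 4.5: $0.63-\varepsilon$, $(n\log T/\varepsilon)^{O(K)}$, one bit | Roughgarden and Wang (2016): $1/2$, sublinear, full information |
| Any offline $\alpha$-approximation | Theorem 4.4: $\alpha-\varepsilon$, $(n\log T/\varepsilon)^{O(K)}$, one bit | none known to us |
| Lower bound | Theorem 5.1: $1-\varepsilon$, $\Omega_\varepsilon(\min\{T,n^{\Omega(\log(1/\varepsilon))}\})$, bandit | none known to us |

† We do not compare numerically with the bidder-dependent ratio of [FL]. By Corollary 4.5, our reduction matches up to $\varepsilon$ every constant ratio that an efficient learner can attain.

Our contributions are as follows.

- We answer the question of Derakhshan et al. (2019) under one-bit feedback, with a ratio slightly above their offline ratio.
- We prove, without complexity assumptions, that the offline and online approximation thresholds coincide for every fixed $k$.
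- We show that a reduction valid for all $\alpha$ must lose $\varepsilon$, and that the degree of its regret in $n$ must grow as $\varepsilon\to0$.

## 2 Preliminary

The proofs for this section are in Appendix A. Norms are Euclidean, $\varepsilon\in(0,1/2]$, $h(b)=\max_i b_i$ and $H=1+\ln T$.

### 2.1 Revenue by Price Levels

Like Derakhshan et al. (2019; 2021), we analyze one price level at a time. For $\theta>0$, let $N_\theta(r,b)$ be the number of winners who pay at least $\theta$, so that $\mathrm{Rev}(r,b)=\int_0^1N_\theta(r,b)\,d\theta$. Define
$$C_\theta(r,b)=\{i:b_i\ge\max(r_i,\theta)\},\qquad P_\theta(r,b)=\{i:\theta\le r_i\le b_i\}\subseteq C_\theta(r,b).$$

**Lemma 2.1.** *We have $N_\theta=k$ if $|C_\theta|>k$, and $N_\theta=|P_\theta|$ otherwise. In particular, $\mathrm{Rev}(r,b)$ is non-decreasing in $b$.*

Let $m=1+\lceil\log_{1+\varepsilon}(kT)\rceil$. The price grid $\Gamma$ consists of $\pi_0=0$ and $\pi_l=(1+\varepsilon)^{l-m}$ for $1\le l\le m$. Write $\bar v$ for the largest grid point not above $v$, applied coordinatewise to vectors. Let $\mathrm{OPT}_\Gamma=\max_{r\in\Gamma^n}\sum_t\mathrm{Rev}(r,\bar b_t)$.

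**Lemma 2.2.** *We have $\mathrm{OPT}_\Gamma\ge(1-\varepsilon)\mathrm{OPT}-1$ and $\sum_th(\bar b_t)\le H\cdot\mathrm{OPT}_\Gamma$.*

### 2.2 One-Bit Estimator

**Definition 2.3 (Probe function).** For $\theta\in\Gamma\setminus\{0\}$, a *$\theta$-probe function* is a product $M(b)=\prod_i\phi_i(b_i)$ in which each $\phi_i:\Gamma\to[0,1]$ is non-increasing and equals $1$ below $\theta$.

A map $G$ from $\Gamma^n$ to a Euclidean space is *$W$-probeable* if $G(0)=0$ and it is given as a finite sum $G=\sum_jc_jM_j$, where each $c_j$ is a nonzero vector, $M_j$ is a $\theta_j$-probe function, and
$$\sum_{j:\theta_j\le\theta}\|c_j\|\le W\theta\qquad\text{for all }\theta\in\Gamma.$$

The $\theta$-probe functions include the constant $1$ and are closed under products.

To *probe* $G$, put $S=\sum_j\|c_j\|$ and pick $j$ with probability $\|c_j\|/S$. Let $\phi_i$ be the factors of $M_j$. Post independent reserves $r_i\in\Gamma\cup\{2\}$ with $\Pr[r_i>v]=\phi_i(v)$ for $v\in\Gamma$, and return
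$$\widehat G=-S\,\frac{c_j}{\|c_j\|}\,\mathbb 1[\text{some unit is sold}].$$

**Lemma 2.4.** *If the bids are $b$, then $\mathbb E\,\widehat G=G(\bar b)$ and $\mathbb E\|\widehat G\|^2\le W^2h(\bar b)$.*

The second moment is proportional to the highest bid. By Lemma 2.2, it can therefore be charged to the benchmark.

### 2.3 Gradient Ascent with Probing Rounds

**Definition 2.5 (Scheme).** A *scheme* has the following parts.

1. A set of states $(z,\mathcal D)$, where $z$ is a vector and $\mathcal D$ is a distribution over reserves. Each state has a $W$-probeable map $G_z$.
2. An initial state $(z_1,\mathcal D_1)$ and a set $U$ of vectors within distance $R$ of $z_1$.
3. A procedure $\mathtt{Proj}$ that maps any vector $y$ to a state $(z,\mathcal D)$ with $\|z-u\|\le\|y-u\|$ for all $u\in U$.

The scheme has *ratio $\alpha$* if, for every $b_1,\dots,b_T\in\Gamma^n$, there are $u\in U$ and numbers $V_t$ with $\sum_tV_t\ge\alpha\,\mathrm{OPT}_\Gamma-1$ such that
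$$\mathbb E_{r\sim\mathcal D}\mathrm{Rev}(r,b_t)+\langle G_z(b_t),u-z\rangle\ge V_t\quad\text{for all }t\text{ and all states }(z,\mathcal D).\tag{1}$$

**Algorithm 1: $\mathtt{ProbeAscent}$.** Set $\eta=2\varepsilon^2/(W^2H)$. In round $t$, do one of the following.

- With probability $1-\varepsilon$, post $r_t\sim\mathcal D_t$ and keep the state.
- With probability $\varepsilon$, probe $G_{z_t}$ and move to the state $\mathtt{Proj}(z_t+\eta\widehat G/\varepsilon)$.

**Lemma 2.6.** *On a scheme of ratio $\alpha\le1$, Algorithm 1 has $\mathcal R_{\alpha-3\varepsilon}(T)\le R^2W^2H/(4\varepsilon^2)+2$.*

## 3 Bandit Reserve Prices for a Single Item

In this section $k=1$. Proofs are in Appendix B. Fix $\delta=0.02$ and $\Lambda=1.15$.

A state is a point $x=(x_{ia})_{i\in[n],a\in\Gamma}$ in the product of $n$ probability simplexes over $\Gamma$. Let $\mathbf 1_r$ denote the vertex corresponding to $r\in\Gamma^n$. The distribution $\mathcal D_x$ has two branches.

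- With probability $0.3$, all reserves are $0$.
- With probability $0.7$, the reserves are independent. Each $r_i$ is set to $0$ with probability $\delta$ and is drawn from $x_i$ otherwise.

Combining independent rounding with the zero vector is due to Derakhshan et al. (2019). The individual zeros improve the levels at which many bidders compete.

Fix $x$, bids $b\in\Gamma^n$ and a level $\theta\in\Gamma\setminus\{0\}$. Let $A=\{i:b_i\ge\theta\}$ and
$$q_i=0.98\sum_{a<\theta}x_{ia},\qquad p_i=0.98\sum_{\theta\le a\le b_i}x_{ia}.$$
Let $\mu_i$ be the smallest number in $\{0.50,0.52,\dots,0.98\}$ with $q_i\le\mu_i$. Order all bidders by decreasing $q_i$, with ties broken by index. The $q_i$, the $\mu_i$ and this order do not depend on $b$.

When $|A|\ge2$, call the first member $\ell$ of $A$ the *leader* and put $\mu=\mu_\ell$. Define
$$\gamma=\exp\Big(0.029+\Lambda\mu^2-\Lambda\sum_{i\in A}(p_i+\mu q_i)\Big),\qquad
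\omega_{ia}=\begin{cases}1&\theta\le a\le b_i,\\ \mu&a<\theta,\ i\in A\setminus\{\ell\},\\ 1-\mu&a<\theta,\ i=\ell,\\ 0&\text{otherwise.}\end{cases}$$

Revenue reaches $\theta$ exactly when some $i$ has a reserve in $[\theta,b_i]$, or two members of $A$ have reserves below $\theta$. Since $\mu\ge1/2$, in either case $\langle\omega,\mathbf 1_r\rangle\ge1$. The next lemma bounds the probability that independent reserves miss the level.

**Lemma 3.1.** *Suppose $|A|\ge2$, and let $f=\Pr[N_\theta(r,b)=0]$ in the independent branch. Then*
$$f\le\gamma\le\exp\big(0.317-1.127\langle\omega,x\rangle\big).$$

Define the vector $g^\theta(b)$ by
$$g^\theta_{ia}(b)=\begin{cases}0.7\,\gamma\,\omega_{ia}&|A|\ge2,\\ 0.686\cdot\mathbb 1[\theta\le a\le b_i]&|A|\le1,\end{cases}$$
and let $G_x=\sum_{l=1}^m(\pi_l-\pi_{l-1})\,g^{\pi_l}$.

**Lemma 3.2.** *For all $x$ and all $b,r^*\in\Gamma^n$,*
$$\mathbb E_{r\sim\mathcal D_x}\mathrm{Rev}(r,b)+\langle G_x(b),\mathbf 1_{r^*}-x\rangle\ge0.686\,\mathrm{Rev}(r^*,b).$$

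The learner never sees $A$ or its leader, but it can still estimate $G_x(b)$.

**Lemma 3.3.** *The map $G_x$ is $O(nm)$-probeable, with $O(nm^2)$ explicit terms.*

**Theorem 3.4.** *For a single item, there is a learner with one-bit feedback and $\mathrm{poly}(n,m)$ operations per round such that*
$$\mathcal R_{0.686-3\varepsilon}(T)=O(n^3\log^3T/\varepsilon^4).$$
*In particular, $\mathcal R_{0.685}(T)=O(n^3\log^3T)$ is attainable.*

## 4 A Reduction from Bandit Learning to Offline Approximation

We now allow $k$ units and an arbitrary offline algorithm. Proofs are in Appendix C.

### 4.1 Keeping the Highest Bids

Let $K=\lceil(2k+8\ln(1/\varepsilon))/\varepsilon\rceil$ and $\kappa=\varepsilon/(kH)$. For nonzero $b\in\Gamma^n$, rank the bidders by decreasing bid, with ties broken by index. Among those with $b_i\ge\kappa h(b)$, keep the first $K$, or all of them if there are fewer. Set every other bid to $0$, and call the result $\mathrm{top}(b)$. Put $\mathrm{top}(0)=0$.

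By Lemma 2.1, this truncation never increases revenue. It can destroy the revenue of a given reserve vector, but a few random zeros repair the damage.

**Lemma 4.1.** *Let $r'$ be obtained from $r$ by setting each coordinate to $0$ independently with probability $\varepsilon$. For every $b\in\Gamma^n$,*
$$\mathbb E\,\mathrm{Rev}(r',\mathrm{top}(b))\ge(1-\varepsilon)\mathrm{Rev}(r,b)-k\kappa h(b).$$

Let $\mathcal T=\{\mathrm{top}(b):b\in\Gamma^n,\ b\ne0\}$, which has size $D\le(nm+1)^K$. Define vectors in $\mathbb R^{\mathcal T}$ by
$$\Phi(r)_\tau=\mathrm{Rev}(r,\tau)/h(\tau)\in[0,k],\qquad G(b)=h(b)\,e_{\mathrm{top}(b)},\qquad G(0)=0,$$
where $e_\tau$ is a basis vector. Then $\langle G(b),\Phi(r)\rangle=\mathrm{Rev}(r,\mathrm{top}(b))$.

**Lemma 4.2.** *The map $G$ is $(2^KD/\kappa)$-probeable, with at most $2^KD$ explicit terms.*

### 4.2 Reduction Framework

We cannot project efficiently onto the convex hull of the vectors $\Phi(r)$. We use the approximate projection method of Kakade et al. (2009) and Garber (2017), and include a proof of the version we need.

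**Lemma 4.3.** *Suppose an offline algorithm attains ratio $\alpha$ on every run. Given $y\in\mathbb R^{\mathcal T}$, one can compute $z$ and a distribution $\mathcal D$ such that*

- *(i) $\|z-\alpha\Phi(r)\|\le\|y-\alpha\Phi(r)\|$ for all $r\in\Gamma^n$;*
- *(ii) $z_\tau\le\mathbb E_{r\sim\mathcal D}\Phi(r)_\tau+1/T$ for all $\tau\in\mathcal T$.*

*The number of operations, the number of offline calls and the size of their inputs are $\mathrm{poly}(n,D,T)$.*

These lemmas give a scheme of ratio $\alpha-2\varepsilon$, which leads to our main theorem.

**Theorem 4.4.** *Given any offline $\alpha$-approximation for $k$ units, there is a learner with one-bit feedback and*
$$\mathcal R_{\alpha-6\varepsilon}(T)\le(n\log T/\varepsilon)^{O(K)}.$$
*Its numbers of operations and offline calls, and the sizes of their inputs, are polynomial in $T$ and $(n\log T/\varepsilon)^K$.*

### 4.3 The Approximation Threshold

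Call a learner *efficient at ratio $\alpha$* if it runs in polynomial time and has $\mathcal R_\alpha(T)\le\mathrm{poly}(n)\,T^{1-c}$ for some constant $c>0$.

**Corollary 4.5.** *For every fixed $k$, the following three numbers are equal:*

1. *the supremum of the ratios of randomized polynomial-time offline algorithms;*
2. *the supremum of the ratios of efficient full-information learners;*
3. *the supremum of the ratios of efficient one-bit learners.*

*The same holds with bandit feedback in place of one-bit feedback. The common value is at least $0.63$, and at least $0.686$ when $k=1$.*

## 5 A Lower Bound for Bandit Feedback

With full information and unlimited computation, exponential weights over a fine grid have $1$-regret $\widetilde O(\sqrt{nT})$ for a single item. Bandit feedback allows no such bound. Our hard instance hides a parity in the bids, as in the planted constraint satisfaction lower bounds of Feldman et al. (2015). The proof is in Appendix D.

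**Theorem 5.1.** *Let $k=1$, $n=2N$ with $N\ge4$, and $0\le\varepsilon\le2^{-d-5}$ for an integer $d\ge2$. Consider any learner that sees only the winner and the price, whatever its running time. On some bid sequence,*
$$\mathcal R_{1-\varepsilon}(T)\ge2^{-d-5}\min\{T,T_0\},\qquad T_0=\left\lfloor\frac{N^{d/2}}{4(2n+1)d^d}\right\rfloor.$$

For fixed $d$ and large $n$, $T_0$ has order $n^{d/2-1}$ once $d\ge3$. Taking $d=\lfloor\log_2(1/\varepsilon)\rfloor-5$ shows that the degree in Theorem 4.4 must be $\Omega(\log(1/\varepsilon))$ when $\alpha=1$. Taking $\varepsilon=0$, $T=T_0$ and $d$ large rules out every bound $\mathcal R_1(T)\le\mathrm{poly}(n)T^{1-c}$, even with an exact offline solver.

## 6 Conclusion

We gave a one-bit learner for personalized reserves with ratio $0.685$, and showed that every offline ratio can be learned up to an arbitrarily small loss.

Two questions about learning remain. First, we have not determined the best degree in $n$ for the reduction. For a single item it lies between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-1}\log(1/\varepsilon))$. Second, the reduction is polynomial only for fixed $k$, and we do not know whether the thresholds agree when $k$ grows with $n$.

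## A Technical Lemmas

**Proof of Lemma 2.1.** If $|C_\theta|>k$, the $(k+1)$-st cleared bid is at least $\theta$, so all $k$ winners pay at least $\theta$. Otherwise that bid is below $\theta$ and every member of $C_\theta$ wins. A winner then pays at least $\theta$ exactly when it lies in $P_\theta$.

The formula is non-decreasing when $C_\theta$ and $P_\theta$ both grow, and both grow with $b$. ∎

**Proof of Lemma 2.2.** Let $\pi_1\le\theta\le1$. Rounding is monotone, so $C_\theta(r,b)\subseteq C_{\bar\theta}(\bar r,\bar b)$ and $P_\theta(r,b)\subseteq P_{\bar\theta}(\bar r,\bar b)$. Since $\bar\theta\ge\theta/(1+\varepsilon)$,
$$N_\theta(r,b)\le N_{\bar\theta}(\bar r,\bar b)\le N_{\theta/(1+\varepsilon)}(\bar r,\bar b).$$
Integration gives $\mathrm{Rev}(r,b)\le k\pi_1+(1+\varepsilon)\mathrm{Rev}(\bar r,\bar b)$. Summing over rounds and using $k\pi_1T\le1$ proves the first claim.

For the second, sort the numbers $h(\bar b_t)$ as $h_1\ge\dots\ge h_T$. The common reserve $h_j$ earns at least $jh_j$. Hence $h_j\le\mathrm{OPT}_\Gamma/j$, and we sum over $j$. ∎

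**Proof of Lemma 2.4.** The reserves lie in $\Gamma\cup\{2\}$, so $b_i<r_i$ if and only if $\bar b_i<r_i$. Given $j$, nothing is sold with probability $M_j(\bar b)$. Since $\sum_jc_j=G(0)=0$,
$$\mathbb E\,\widehat G=-\sum_jc_j(1-M_j(\bar b))=G(\bar b).$$
We have $S\le W$, and $M_j(\bar b)=1$ whenever $\theta_j>h(\bar b)$. Thus
$$\mathbb E\|\widehat G\|^2=S\sum_j\|c_j\|(1-M_j(\bar b))\le W^2h(\bar b).\qquad∎$$

**Proof of Lemma 2.6.** We may assume $\alpha\ge3\varepsilon$. Take $u$ and $V_t$ from Definition 2.5 for the rounded bids. Let $\tilde g_t=\widehat G/\varepsilon$ in probing rounds and $\tilde g_t=0$ otherwise. Given the past, $\tilde g_t$ has mean $G_{z_t}(\bar b_t)$ and second moment at most $W^2h(\bar b_t)/\varepsilon$.

As in Zinkevich (2003),
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta\langle\tilde g_t,u-z_t\rangle+\eta^2\|\tilde g_t\|^2.$$
Sum over $t$, take expectations and apply Lemma 2.2. With $X=R^2W^2H/(4\varepsilon^2)$,
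$$\mathbb E\sum_t\langle G_{z_t}(\bar b_t),u-z_t\rangle\le\frac{R^2}{2\eta}+\frac{\eta W^2H}{2\varepsilon}\mathrm{OPT}_\Gamma=X+\varepsilon\,\mathrm{OPT}_\Gamma.$$

Probing rounds have non-negative revenue, and $\mathrm{Rev}(r,b_t)\ge\mathrm{Rev}(r,\bar b_t)$. By (1), the expected revenue is at least
$$(1-\varepsilon)\big((\alpha-\varepsilon)\mathrm{OPT}_\Gamma-1-X\big)\ge(\alpha-2\varepsilon)\mathrm{OPT}_\Gamma-1-X.$$
By Lemma 2.2, this is at least $(\alpha-3\varepsilon)\mathrm{OPT}-2-X$. ∎

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** We use the inequality
$$y\le e^{cy-1}/c\qquad(y\ge0,\ c>0).\tag{2}$$
Since $\Lambda-1-\ln\Lambda<0.0103<\Lambda\delta/2$, the choice $c=\Lambda$ gives
$$1-v\le\exp(\Lambda\delta/2-\Lambda v)\qquad(v\le1).\tag{3}$$

In the independent branch, each $i\in A$ is *priced* ($\theta\le r_i\le b_i$) with probability $p_i$. It is *low* ($r_i<\theta$) with probability $v_i=q_i+\delta$. By Lemma 2.1, $f$ is the probability that no member of $A$ is priced and at most one is low.

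*Case 1: $v_\ell\ge\mu$.* Let $J$ count the low members of $A\setminus\{\ell\}$. Failure requires that none of these bidders is priced and that $J\le1$. If $J=0$, the leader must not be priced, which has probability $1-p_\ell$. If $J=1$, the leader must be neither priced nor low, which has probability $1-p_\ell-v_\ell\le(1-p_\ell)(1-\mu)$. Hence
$$f\le(1-p_\ell)\,\mathbb E\big[\mathbb 1[\text{no other member is priced}](1-\mu)^J\big]=(1-p_\ell)\prod_{i\in A\setminus\{\ell\}}(1-p_i-\mu v_i).$$
By (3) and $\mu\ge1/2$, each factor of the product is at most $e^{-\Lambda(p_i+\mu q_i)}$. By (3) and $q_\ell\le\mu$,
$$1-p_\ell\le\exp\big(0.029+\Lambda\mu^2-\Lambda(p_\ell+\mu q_\ell)\big).$$
Therefore $f\le\gamma$.

*Case 2: $v_\ell<\mu$.* If $\mu>1/2$, its minimality gives $q_\ell>\mu-0.02$, that is, $v_\ell>\mu$. So here $\mu=1/2$, and $v_i<1/2$ for all $i\in A$.

Conditioning on no bidder being priced preserves independence and can only raise each probability of being low. Thus
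$$f\le\prod_{i\in A}(1-p_i)\cdot B,\qquad B=\Big(1+\sum_{i\in A}\frac{v_i}{1-v_i}\Big)\prod_{i\in A}(1-v_i).$$
By (2) with $c=0.4$, we have $\ln(1+s)\le0.3163+0.4s$. It follows that
$$\ln B+\frac\Lambda2\sum_{i\in A}v_i\le0.3163+\sum_{i\in A}\psi(v_i),\qquad\psi(v)=\ln(1-v)+\frac{0.4v}{1-v}+0.575v.$$

With $y=1/(1-v)$, we have $\psi'(v)=0.4y^2-y+0.575$. This convex quadratic is negative at $y=1$, so for $y\ge1$ it changes sign once, from negative to positive. The maximum of $\psi$ on $[0,1/2]$ is therefore at an endpoint. Since $\psi(0)=0$ and $\psi(1/2)=0.6875-\ln2<0$, we get $\psi(v_i)\le0$.

Applying (3) to each $1-p_i$ now gives
$$f\le\exp\Big(0.3163-\Lambda\sum_{i\in A}(p_i+q_i/2)\Big)\le\gamma,$$
because $0.029+\Lambda/4=0.3165$.

*Upper bound on $\gamma$.* By definition,
$$0.98\langle\omega,x\rangle=\sum_{i\in A}(p_i+\mu q_i)-(2\mu-1)q_\ell.$$
Either $\mu=1/2$ or $q_\ell>\mu-0.02$. In both cases,
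$$\mu^2-(2\mu-1)q_\ell\le\mu^2-(2\mu-1)(\mu-0.02)=0.2504-(\mu-0.52)^2.$$
Hence $\ln\gamma\le0.029+0.2504\Lambda-0.98\Lambda\langle\omega,x\rangle\le0.317-1.127\langle\omega,x\rangle$. ∎

**Proof of Lemma 3.2.** On the grid, $\mathrm{Rev}=\sum_l(\pi_l-\pi_{l-1})N_{\pi_l}$. So it suffices to prove at each level that
$$\mathbb E_{r\sim\mathcal D_x}N_\theta(r,b)+\langle g^\theta(b),\mathbf 1_{r^*}-x\rangle\ge0.686\,N_\theta(r^*,b).\tag{4}$$

If $A=\emptyset$, all terms vanish. If $A=\{i\}$, the expectation is $0.7p_i=\langle g^\theta(b),x\rangle$, and (4) is an equality.

Let $|A|\ge2$ and $s=\langle\omega,x\rangle\ge0$. Zero reserves give $N_\theta=1$, so the expectation is $1-0.7f$. By Lemma 3.1, the left side of (4) is at least
$$1-0.7\gamma\big(1+s-\langle\omega,\mathbf 1_{r^*}\rangle\big).$$

- If $N_\theta(r^*,b)=1$, then $\langle\omega,\mathbf 1_{r^*}\rangle\ge1$. Lemma 3.1 and (2) give $\gamma s\le e^{-0.683}/1.127<0.4485$. The expression is at least $1-0.7\cdot0.4485>0.686$.
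- If $N_\theta(r^*,b)=0$, we use $\omega\ge0$ and $\gamma(1+s)\le e^{0.317}<1.38$. The expression is positive. ∎

**Proof of Lemma 3.3.** Fix $\theta$. The following are $\theta$-probe functions of $b$:
$$E_S=\mathbb 1[b_j<\theta\ \text{for all }j\in S],\qquad F_{ia}=\mathbb 1[b_i<\max(a,\theta)],\qquad Z_\mu=\prod_j\exp\big(-\mathbb 1[b_j\ge\theta](p_j+\mu q_j)\big).$$
For the last one, note that $p_j$ is a non-decreasing function of $b_j$ alone.

For each of the 25 values of $\mu$, put $c_\mu=e^{0.029+\Lambda\mu^2}$ and $I_\mu=E_{\{j:\mu_j>\mu\}}-E_{\{j:\mu_j\ge\mu\}}$. Then $I_\mu$ indicates that $A$ is nonempty and its first member $\ell$ has $\mu_\ell=\mu$. Let $B_i$ be the set of bidders preceding $i$, and write $E_{-i}=E_{[n]\setminus\{i\}}$.

For $a\ge\theta$,
$$g^\theta_{ia}=(1-F_{ia})\Big(0.686E_{-i}+0.7(1-E_{-i})\sum_\mu c_\mu I_\mu Z_\mu\Big).$$
For $a<\theta$,
$$g^\theta_{ia}=0.7(1-F_{ia})(1-E_{-i})\Big(\sum_\mu\mu c_\mu I_\mu Z_\mu-(2\mu_i-1)c_{\mu_i}E_{B_i}Z_{\mu_i}\Big).$$
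Indeed, $F_{ia}=0$ implies $i\in A$. In that case $E_{-i}$ indicates $A=\{i\}$, and $E_{B_i}$ indicates that $i$ is first in $A$.

After expansion, each of the $n(m+1)$ coordinates is a combination of $O(1)$ $\theta$-probe functions with bounded coefficients. The coefficients of $G_x$ at levels up to $\pi_l$ therefore have total norm $O(nm)\sum_{j\le l}(\pi_j-\pi_{j-1})=O(nm)\pi_l$. Also $G_x(0)=0$. ∎

**Proof of Theorem 3.4.** Use the states $(x,\mathcal D_x)$, the comparators $U=\{\mathbf 1_r:r\in\Gamma^n\}$, and Euclidean projection onto the product of simplexes. Then $R^2\le2n$. Lemma 3.2 gives ratio $0.686$, and Lemma 3.3 gives $W=O(n\log T/\varepsilon)$. Apply Lemma 2.6. For the last claim take $\varepsilon=1/3000$. ∎

## C Missing Proofs in Section 4

**Proof of Lemma 4.1.** Fix $\theta>\kappa h(b)$ and let $A=\{i:b_i\ge\theta\}$. We show that $\mathbb E N_\theta(r',\mathrm{top}(b))\ge(1-\varepsilon)N_\theta(r,b)$.

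Suppose $|A|\ge K$. Then $K$ members of $A$ are kept. The number of them whose reserves are set to zero is binomial with mean $\varepsilon K\ge2k+8\ln(1/\varepsilon)$. By the Chernoff bound, it is at most $k$ with probability at most $e^{-\varepsilon K/8}\le\varepsilon$. Otherwise $N_\theta(r',\mathrm{top}(b))=k$.

Suppose $|A|<K$. Then all of $A$ is kept, so $N_\theta(r',\mathrm{top}(b))=N_\theta(r',b)$. We have $C_\theta(r',b)\supseteq C_\theta(r,b)$, which settles the case $|C_\theta(r,b)|>k$. In the remaining case $N_\theta(r,b)=|P_\theta(r,b)|\le k$. Since $P_\theta(r',b)\subseteq P_\theta(r,b)$, we get $N_\theta(r',b)\ge|P_\theta(r',b)|$. The right side has mean $(1-\varepsilon)|P_\theta(r,b)|$.

Now integrate over $\theta$. The omitted levels contribute at most $k\kappa h(b)$. ∎

**Proof of Lemma 4.2.** Fix $\tau\in\mathcal T$ with support $S$. Let $\theta_\tau$ be the smallest grid point that is at least $\kappa h(\tau)$. Then $\tau_i\ge\theta_\tau>0$ for $i\in S$.

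The equality $\mathrm{top}(b)=\tau$ holds exactly when $b_i=\tau_i$ for all $i\in S$ and each $j\notin S$ satisfies the following condition.

- If $|S|<K$, then $b_j<\theta_\tau$.
- If $|S|=K$ and $i^\circ$ is the lowest-ranked member of $S$, then $b_j<\tau_{i^\circ}$, or $b_j=\tau_{i^\circ}$ and $j>i^\circ$.

Each condition has a non-increasing indicator that equals $1$ for $b_j<\theta_\tau$. For $i\in S$, write
$$\mathbb 1[b_i=\tau_i]=\mathbb 1[b_i\le\tau_i]-\mathbb 1[b_i<\tau_i].$$
Expanding the product expresses coordinate $\tau$ of $G$ through at most $2^K$ $\theta_\tau$-probe functions. Each coefficient has absolute value $h(\tau)\le\theta_\tau/\kappa$. Summing over the $\tau$ with $\theta_\tau\le\theta$ gives at most $2^KD\theta/\kappa$. ∎

**Proof of Lemma 4.3.** Put $\zeta=1/T$ and $U=\{\alpha\Phi(r):r\in\Gamma^n\}$.

*Calling the offline algorithm.* Let $Q=\lceil4kD/\zeta^2\rceil$. Given $w\in[0,k]^{\mathcal T}$, form the list with $\lfloor Qw_\tau/h(\tau)\rfloor$ copies of each $\tau$. Its size is polynomial, because $h(\tau)\ge\pi_1\ge1/(2kT)$. The revenue of any $r$ on this list, divided by $Q$, lies between $\langle w,\Phi(r)\rangle-\zeta^2/4$ and $\langle w,\Phi(r)\rangle$. So the offline algorithm returns $r$ such that $v=\Phi(r)$ satisfies
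$$\langle w,v\rangle\ge\langle w,u\rangle-\zeta^2/4\qquad\text{for all }u\in U.\tag{5}$$

*The procedure.* Start with $z$ equal to the projection of $y$ onto $[0,k]^{\mathcal T}\supseteq U$, and with $\mathcal D$ concentrated on zero reserves. Write $s=\mathbb E_{r\sim\mathcal D}\Phi(r)$ and $w=(z-s)_+$ for the current values. Let $\lambda=\zeta^2/(2k^2D)$. While $\|w\|>\zeta$, obtain $r$ and $v$ as above and update as follows.

- (a) If $\langle w,z-v\rangle\ge\|w\|^2/2$, replace $z$ by $z-w/2$.
- (b) Otherwise, multiply $\mathcal D$ by $1-\lambda$ and add mass $\lambda$ at $r$.

*Correctness.* In step (a), inequality (5) gives $\langle w,z-u\rangle\ge\|w\|^2/4$ for $u\in U$. Hence
$$\|z-w/2-u\|^2=\|z-u\|^2-\langle w,z-u\rangle+\|w\|^2/4\le\|z-u\|^2.$$
This proves (i). The stopping rule gives (ii).

*Number of steps.* Step (a) halves $w$. In step (b), the identity $\langle w,z-s\rangle=\|w\|^2$ gives $\langle w,v-s\rangle>\|w\|^2/2$. Since $z-s\le w$, the new residual $w'$ satisfies
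$$\|w'\|^2\le\|w-\lambda(v-s)\|^2\le(1-\lambda)\|w\|^2+\lambda^2k^2D\le(1-\lambda/2)\|w\|^2.$$
Initially $\|w\|^2\le k^2D$, so there are $O(\lambda^{-1}\log(kD/\zeta))$ steps. This count does not use (5). ∎

**Proof of Theorem 4.4.** Suppose first that the offline algorithm attains $\alpha$ on every run. Take as states the pairs satisfying Lemma 4.3(ii), starting from $z_1=0$ and zero reserves. Use $G_z=G$, the set $U$ above, and Lemma 4.3 as $\mathtt{Proj}$. Then $R^2\le k^2D$ and $W=2^KDkH/\varepsilon$.

Fix bids $b_1,\dots,b_T\in\Gamma^n$ and apply Lemma 4.1 to the best grid reserves. By Lemma 2.2, some realization $r^\circ\in\Gamma^n$ satisfies
$$\sum_t\mathrm{Rev}(r^\circ,\mathrm{top}(b_t))\ge(1-\varepsilon-k\kappa H)\mathrm{OPT}_\Gamma=(1-2\varepsilon)\mathrm{OPT}_\Gamma.$$
For every state, Lemma 2.1 gives
$$\mathbb E_{r\sim\mathcal D}\mathrm{Rev}(r,b_t)\ge\langle G(b_t),\mathbb E_{r\sim\mathcal D}\Phi(r)\rangle\ge\langle G(b_t),z\rangle-1/T.$$
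Thus (1) holds with $u=\alpha\Phi(r^\circ)$ and $V_t=\alpha\,\mathrm{Rev}(r^\circ,\mathrm{top}(b_t))-1/T$. The scheme has ratio $\alpha-2\varepsilon$, and Lemma 2.6 yields
$$\mathcal R_{\alpha-5\varepsilon}(T)\le4^Kk^4D^3H^3/\varepsilon^4+2=(n\log T/\varepsilon)^{O(K)}.$$

Now suppose the offline guarantee holds only in expectation. A single run attains ratio $\alpha-\varepsilon$ with probability at least $\varepsilon$. Let $L$ be the bound on the total number of calls from Lemma 4.3. Answer each call with the best of $\lceil\varepsilon^{-1}\ln(kTL)\rceil$ runs.

For the analysis, couple this learner with one whose failed calls are replaced by optimal solutions. The bound above applies to the second learner with $\alpha-\varepsilon$ in place of $\alpha$. The two differ with probability at most $1/(kT)$, so their expected revenues differ by at most $1$. ∎

**Proof of Corollary 4.5.** By Theorem 4.4, the one-bit and bandit thresholds are at least the offline threshold. The full-information threshold is at least each of them.

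The remaining direction is the standard online-to-batch argument, also used by Roughgarden and Wang (2016). Take a list of $L$ auctions, scaled so that the largest bid is $1$. Let $F(r)$ be the total revenue on it, so $F^*=\max_rF(r)\ge1$. Run an efficient learner on $T$ independent uniform samples from the list. Since $r_t$ is independent of $b_t$,
$$\mathbb E\max_tF(r_t)\ge\frac LT\,\mathbb E\sum_t\mathrm{Rev}(r_t,b_t)\ge\alpha F^*-L\,\mathrm{poly}(n)\,T^{-c}.$$
A polynomial $T$ makes this at least $(\alpha-\varepsilon)F^*$.

The numerical bounds follow from Theorem 3.4 and from Derakhshan et al. (2021, Theorem 1), which gives a polynomial-time offline $0.63$-approximation in expectation for every $k$. ∎

## D Missing Proofs in Section 5

**Proof of Theorem 5.1.** Let $T'=\min\{T,T_0\}$, which we may assume is positive. All bids after round $T'$ are zero. We use a random bid sequence, so it suffices to consider deterministic learners.

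*The instance.* Draw $\sigma\in\{\pm1\}^N$ uniformly. Group the bidders into $N$ pairs and set $\chi(2j-1)=\sigma_j$ and $\chi(2j)=-\sigma_j$. Define $\nu\le1/2$ by $\nu=(1-\nu)d2^{1-d}$. Given $\sigma$, each of the first $T'$ rounds is drawn independently as follows.

- With probability $\nu$, one uniformly random bidder bids $1$.
- Otherwise, draw $(i_1,\dots,i_d)\in[n]^d$ with density $1-\frac12\prod_j\chi(i_j)$ relative to the uniform measure $\mathsf U$. The bidders in the tuple bid $1/2$.

All other bids are $0$. The density is valid because $\chi$ has mean zero. In the *null instance*, the tuple is drawn from $\mathsf U$.

*Revenue.* For reserves $r$, let $Y=\{i:r_i>1/2\}$, $y=|Y|/n$ and $c=\frac1n\sum_{i\in Y}\chi(i)\in[-\frac12,\frac12]$.

A round of the first kind earns at most $(1+y)/2$ in expectation. A round of the second kind earns at most $1/2$. It earns $0$ if the whole tuple lies in $Y$, which has probability $y^d-c^d/2$. The expected revenue is therefore at most
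$$F(y)+\Delta(2c)^d,\qquad F(y)=\frac{1+\nu y-(1-\nu)y^d}2,\qquad\Delta=(1-\nu)2^{-d-2}\ge2^{-d-3}.$$

By the choice of $\nu$, the concave function $F$ is maximized at $y=1/2$. Put $V=F(1/2)$. Every $r$ earns at most $V+\Delta(2c)^2$ per round. The reserves equal to $1$ where $\chi=1$ and to $1/2$ elsewhere earn exactly $V+\Delta\le1$.

*Information in one round.* For a tuple, let $O$ be the set of pairs that occur in it an odd number of times. Then $\prod_j\chi(i_j)=\pm\prod_{j\in O}\sigma_j$, with a sign that does not depend on $\sigma$.

A tuple with $O=S$ uses at most $(d-|S|)/2$ pairs outside $S$. There are at most $N^{d/2}$ ways to list those pairs, and then at most $d$ choices of pair for each position. Hence $\mathsf U(O=S)\le\lambda:=d^dN^{-d/2}$. Distinct monomials in $\sigma$ are orthonormal, so every set $B$ of tuples satisfies
$$\mathbb E_\sigma\Big(\mathbb E_{\mathsf U}\Big[\mathbb 1_B\prod_j\chi(i_j)\Big]\Big)^2\le\sum_S\mathsf U(B\cap\{O=S\})^2\le\lambda\,\mathsf U(B).\tag{6}$$

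Fix $r$. A winner $i$ pays either $r_i$ or $1/2$, so there are at most $2n+1$ possible observations $o$. Let $p_0$ and $p_\sigma$ be their laws in the null and planted instances, and let $B_o$ be the set of tuples that produce $o$. Then $p_\sigma\ge p_0/2$, $p_0(o)\ge(1-\nu)\mathsf U(B_o)$, and
$$p_0(o)-p_\sigma(o)=\frac{1-\nu}2\,\mathbb E_{\mathsf U}\Big[\mathbb 1_{B_o}\prod_j\chi(i_j)\Big].$$
Bounding the KL divergence by the chi-square divergence and using (6),
$$\mathbb E_\sigma\mathrm{KL}(p_0\|p_\sigma)\le2\sum_{o:\,p_0(o)>0}\frac{\mathbb E_\sigma(p_0(o)-p_\sigma(o))^2}{p_0(o)}\le\frac{(2n+1)\lambda}2.$$

*Information in all rounds.* Let $\mathbb P_0$ and $\mathbb P_\sigma$ be the laws of the first $T'$ observations. Under $\mathbb P_0$, the reserves are independent of $\sigma$. The chain rule gives
$$\mathbb E_\sigma\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le T'(2n+1)\lambda/2\le1/8.$$
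By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $Z=\frac1{T'}\sum_{t\le T'}(2c_t)^2\in[0,1]$, where $c_t$ is the value of $c$ for $r_t$. For a fixed $Y$, we have $2c=\frac1N\sum_ja_j\sigma_j$ with $a_j\in\{-1,0,1\}$. So $Z$ has mean at most $1/N\le1/4$ under $\mathbb P_0$, averaged over $\sigma$. Its mean in the planted instance is therefore at most $1/2$.

The learner thus earns at most $T'(V+\Delta/2)$ in expectation, while $\mathbb E\,\mathrm{OPT}\ge T'(V+\Delta)$. Its expected $(1-\varepsilon)$-regret is at least $T'(\Delta/2-\varepsilon)\ge2^{-d-5}T'$, and some fixed bid sequence attains this bound. ∎
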